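# SGD Learns One Feature at a Time: An Exclusion Principle for the Saddle-to-Saddle Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** From a small initialization, gradient descent on a two-layer linear network learns modes with equal singular values together. We ask how close together stochastic gradient descent (SGD) can learn them. We solve discrete online SGD on a leading group of tied or nearly tied modes, in a joint limit of small learning rate $\eta$ and small initialization scale $\epsilon$, without assuming aligned or balanced weights. When $\eta\log(1/\epsilon)\to\infty$, consecutive modes are separated by at least $(2+\sigma^2/s^2)\log(1/\epsilon)$ samples, to leading order. Here $s$ is the common singular value and $\sigma^2$ is the label-noise variance. Equality holds exactly when all modes in the group are tied. SGD therefore visits saddles that gradient descent skips, and it selects each of them from a Boltzmann distribution, even without label noise. In high dimension the stages merge into a linear learning curve.

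## 1 Introduction

A linear network with small initial weights learns in stages. It waits near a saddle point, acquires a new singular direction of the teacher matrix, and waits again. At depth two, gradient flow learns a mode with singular value $s$ at time about $\log(1/\epsilon)/s$. Modes with the same singular value thus share one stage. Such ties arise in simple tasks, including the autoencoding of whitened data.

Corlouer, Semler, Strang and Gietelink Oldenziel (2026) computed the covariance of SGD noise in linear networks. Assuming that the weights stay aligned and balanced, they reduced training to independent scalar diffusions, one for each mode. They concluded that noise changes the timing of the stages but preserves their structure.

Their covariance also has cross-mode entries, which the alignment assumption discards. Between tied modes, no gradient force opposes this part of the noise. This suggests a question: **how close together can SGD learn two modes?** Independent modes could be arbitrarily close. We find that SGD has a minimum spacing, and we compute it.

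### 1.1 Contributions

1. **The trajectory of SGD.** The student follows a matrix logistic curve determined by one random matrix, whose limiting law we identify (Section 3).
2. **An exclusion principle.** We give the learning times explicitly and prove a sharp lower bound on their spacing. Counted in samples, the bound does not depend on learning rate, batch size, width or dimension (Section 4).
3. **A Boltzmann law for the saddles.** The subspace learned at each stage has an explicit Gibbs distribution (Section 4).
4. **A linear learning curve.** With many tied modes, the loss falls along a straight line. One quarter of them are learned before gradient descent leaves its first plateau (Section 5).

### 1.2 Related work

#### 1.2.1 Stagewise learning without noise

Fukumizu (1998) and Saxe et al. (2014) solved gradient flow on two-layer networks. We borrow from Fukumizu the use of a matrix Riccati equation. Incremental learning is developed further by Gidel et al. (2019), Jacot et al. (2021) and Martin et al. (2026). In these depth-two descriptions, distinct stages come from distinct singular values.

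#### 1.2.2 SGD noise and eigenvalue repulsion

The closest work is Varre et al. (2024), who found a repulsive force between eigenvalues in a label-noise diffusion and linked it to rank deficiency. Aarts et al. (2024) used Dyson Brownian motion to describe the splitting of tied eigenvalues at the end of training. Ziyin et al. (2023) described SGD near a saddle by a random matrix product, and used its top Lyapunov exponent to decide stability. To our knowledge, earlier work neither follows SGD through a cascade of stages created by noise nor bounds their spacing.

#### 1.2.3 Products of random matrices

The equally spaced Lyapunov spectrum of isotropic matrix Brownian motion is classical (Newman, 1986; Norris et al., 1986). Our inequality for anisotropic drift builds on two known ideas. One relates Lyapunov exponents to entropy and Fisher information (Baxendale, 1989; Bedrossian et al., 2022). The other isolates a single gap by averaging over a circle in the space of flags (Lessa, 2021).

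## 2 Preliminaries

### 2.1 Online SGD update

The student is $W=W_2W_1$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Inputs are $x\sim\mathcal N(0,I)$. Labels are $y=Mx+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma\ge0$. Step $k$ draws $b$ fresh samples and updates both layers simultaneously:

$$
W_1\leftarrow W_1+\eta W_2^\top Z_k,\qquad W_2\leftarrow W_2+\eta Z_kW_1^\top,\qquad Z_k=\frac1b\sum_{i=1}^b(y_i-Wx_i)x_i^\top .
$$

Gradient descent (GD) replaces $Z_k$ by $M-W$. Up to a constant, the population loss is $L(W)=\frac12\|M-W\|_F^2$. We write $\|\cdot\|$ for the operator norm, $\beta=\eta/b$ and $d=\max_l d_l$.

### 2.2 Assumptions

Fix $s>s'\ge0$, $\sigma$ and $C_0$. All limits are taken as $\eta\to0$.

**(A1) Nearly tied leading modes.** The teacher is
$$M=U(sI_r+\beta\mu)V^\top+M_\perp .$$
Here $U,V$ have $r$ orthonormal columns and $\mu$ is diagonal with $\|\mu\|\le C_0$. The remainder satisfies $U^\top M_\perp=0$, $M_\perp V=0$ and $\|M_\perp\|\le s'$.

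**(A2) Generic small initialization.** We have $W_l(0)=\epsilon\bar W_l$, where $\|\bar W_l\|\le C_0$ and
$$A_0:=\tfrac14(U^\top\bar W_2+V^\top\bar W_1^\top)(U^\top\bar W_2+V^\top\bar W_1^\top)^\top\succeq I/C_0 .$$

**(A3) Scaling.** With $\ell=\log(1/\epsilon)$ and a small absolute constant $c_0>0$,
$$\eta^{-1/2}\le\ell\le\eta^{-7/6},\qquad d\le C_0b,\qquad \log d\le\eta^{-c_0}.$$

By *fixed dimensions* we mean that $d_l,r,b,\mu,U,V$ and $\bar W_l$ do not depend on $\eta$. A Gaussian initialization of width $d_1\ge r$ then satisfies (A2) almost surely, for some $C_0$.

### 2.3 Time scales and noise

Define
$$
\rho=1+\eta s,\qquad N=\frac{\ell}{\log\rho},\qquad \kappa=\eta\beta N\sim\frac{\beta\ell}{s},\qquad \nu=s^2+\frac{\sigma^2}2 .
$$
GD leaves the origin near step $N$, and $\kappa$ measures the noise accumulated by then. The *learning time* $n_j$ is the number of samples used when the $j$-th singular value of $W$ first reaches $s/2$.

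Put $\tilde x=V^\top x$ and $\tilde\xi=U^\top\xi$. Near the origin, the noise acting on the leading modes is
$$
\Xi=\frac1b\sum_{i=1}^b\Big[s(\tilde x_i\tilde x_i^\top-I)+\tfrac12(\tilde\xi_i\tilde x_i^\top+\tilde x_i\tilde\xi_i^\top)\Big].
$$
As in Corlouer et al., Wick's formula gives its covariance in any orthonormal basis:
$$
\mathbb E[\Xi_{ij}\Xi_{pq}]=\frac\nu b(\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}).\tag{1}
$$

## 3 One random matrix determines the trajectory

We first show that only the noise collected on the initial plateau affects the leading modes.

**Proposition 3.1 (Matrix logistic law).** *Assume (A1)–(A3). There is a random positive definite $r\times r$ matrix $A$ such that, with probability tending to one,*
$$
\boxed{\;W(k)=U\Big(s^{-1}I+\rho^{-2(k-N)}A^{-1}\Big)^{-1}V^\top+O(\eta^{1/45})\;}
$$
*in operator norm, uniformly for $0\le k\le N+\eta^{-6/5}$. For GD with $\mu=0$, the same formula holds with $A=A_0+o(1)$.*

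The proof is in Appendix A. Let $a_1\ge\dots\ge a_r$ be the eigenvalues of $A$. Whenever $|\log a_j|=o(\eta^{-1/5})$, Weyl's inequality gives
$$
(n_j/b-N)\log\rho=-\tfrac12\log(a_j/s)+o(1).\tag{2}
$$
In particular, GD learns all tied modes within $O(1/\eta)$ steps, the duration of a single transition.

**Proposition 3.2 (Critical noise level).** *In fixed dimensions, suppose that $\kappa\to\kappa_*\in[0,\infty)$. Then $A$ converges in law to $\mathsf G(\kappa_*)A_0\mathsf G(\kappa_*)^\top$, where*
$$
d\mathsf G=(\mu\,dt+\sqrt\nu\,d\mathsf S)\,\mathsf G,\qquad \mathsf G(0)=I .
$$
*This is an Itô equation, and $\mathsf S$ is symmetric matrix Brownian motion with covariance $\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}$ per unit time.*

The proof is in Appendix B. For $\mu=0$, the log singular values of $\mathsf GA_0^{1/2}$ solve a known particle system (Norris et al., 1986). In our normalization it reads
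$$
dz_j=\sqrt{2\nu}\,dB_j+\nu\Big[\sum_{i\ne j}\coth(z_j-z_i)-\frac{r+1}2\Big]dt .
$$
A decoupled model omits the $\coth$ interaction. This repulsion does not decay with distance, so it keeps separating the modes throughout the initial plateau.

## 4 An exclusion principle for learning times

Let $\pi_j$ be the probability distribution on rank-$j$ orthogonal projectors in $\mathbb R^r$ given by
$$
\pi_j(d\Pi)\propto e^{\operatorname{tr}(\mu\Pi)/\nu}\,d\Pi ,
$$
where $d\Pi$ is uniform. This is the matrix Bingham distribution (Chikuse, 2003). Define
$$
m_j=\int\operatorname{tr}(\mu\Pi)\,\pi_j(d\Pi),\qquad \lambda_j=m_j-m_{j-1}+\frac\nu2(r+1-4j),
$$
with $m_0=0$. The numbers $\lambda_j$ will give the learning times.

**Proposition 4.1 (Minimum gap).** *For every $\mu$ and every $1\le j<r$, we have $\lambda_j-\lambda_{j+1}\ge2\nu$. Equality holds if and only if $\mu$ is a multiple of the identity.*

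**Proposition 4.2 (Learning times and saddles).** *In fixed dimensions, suppose that $\kappa\to\infty$.*

*(i) For each $j\le r$, we have $(n_j-bN)/\ell\to-\lambda_j/s^2$ in probability. Hence, for $j<r$,*
$$
\boxed{\;\frac{n_{j+1}-n_j}{\log(1/\epsilon)}\;\longrightarrow\;\frac{\lambda_j-\lambda_{j+1}}{s^2}\;\ge\;2+\frac{\sigma^2}{s^2}.\;}
$$

*(ii) For $j<r$, let $\Pi_j^A$ project onto the top $j$ eigenvectors of $A$. Then $\Pi_j^A$ converges in law to $\pi_j$. Moreover, $W(k)-sU\Pi_j^AV^\top\to0$ in probability, uniformly while $b(k-N)/\ell$ stays in a compact subset of $(-\lambda_j/s^2,-\lambda_{j+1}/s^2)$.*

The proofs are in Appendices C and D.

**Exact ties.** For $\mu=0$, the learning times form an arithmetic progression:
$$
n_j=bN+\Big(2+\frac{\sigma^2}{s^2}\Big)\Big(j-\frac{r+1}4\Big)\ell+o_P(\ell).
$$
SGD has $r-1$ intermediate plateaus, each much longer than a transition. GD from the same initialization has none.

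**Two modes.** For $r=2$ and $g=\mu_1-\mu_2$, integration over the circle gives
$$
\lambda_1-\lambda_2=2\nu+g\,\frac{I_1(g/2\nu)}{I_0(g/2\nu)},
$$
where $I_0,I_1$ are modified Bessel functions. As the two singular values cross, the learning times stay apart.

**Choice of saddle.** Among projectors of rank $j$, we have $L(sU\Pi V^\top)=\text{const}-s\beta\operatorname{tr}(\mu\Pi)$. Therefore
$$
\pi_j(d\Pi)\propto\exp\!\big(-L(sU\Pi V^\top)/(\beta s\nu)\big)\,d\Pi .
$$
The temperature $\beta s\nu$ is positive even when $\sigma=0$.

**Comparison with GD.** Take $\mu=0$ and $r\ge4$. After $bN-\ell/4$ samples, SGD has learned at least one mode, while GD at the same step has learned none. The loss of SGD is lower by at least $s^2/2-o_P(1)$. The Golden Path inequality of Vyas et al. (2024), as stated by Corlouer et al., therefore fails in this regime.

## 5 A linear learning curve in high dimension

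When many modes are tied, the total spread of their learning times can be large even if neighbouring transitions overlap.

**Proposition 5.1 (Linear ramp).** *Assume (A1)–(A3), with $\mu=0$, $r\to\infty$, $b\le C_0r$ and $\eta\ell\to\infty$. Fix $t\in\mathbb R$, and let $k$ be the integer part of $N+t(2+\sigma^2/s^2)r\ell/b$. Then, in probability,*
$$
\boxed{\;\frac{\|U^\top(M-W(k))V\|_F^2}{rs^2}\;\longrightarrow\;\min\big\{1,\max\{0,\tfrac34-t\}\big\}.\;}
$$
*For GD, the limit is $1$ when $t<0$ and $0$ when $t>0$.*

The proof is in Appendix D. The assumptions allow $1/\eta$ and $\ell$ to be powers of $\log r$. The initialization then needs to be only quasi-polynomially small in the dimension.

## 6 Discussion

Cross-mode noise can change the number of stages in the saddle-to-saddle regime. In fixed dimensions, the threshold is $\beta\log(1/\epsilon)\asymp1$. Below it, SGD follows GD on the leading modes. Above it, SGD learns them one at a time, at sample counts that are deterministic to leading order.

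**Limitations.** We treat depth two, whitened Gaussian inputs and online sampling. We describe only the leading group of modes, which is the whole teacher when $M_\perp=0$. Fully separated plateaus require $\epsilon$ to be exponentially small in $1/\beta$. The exponents in (A3) are not optimized, and we report no simulations.

**Future directions.** We expect the same spacing within later groups of tied modes, but a proof must control the imbalance that earlier modes accumulate. Greater depth needs a different argument, because growth near the origin is no longer exponential.

## Appendix A. Matrix logistic law; proof of Proposition 3.1

### Set-up and notation

The notation $\tilde O$ hides fixed powers of $\log(d/\eta)$. Choose $c_0$ so that these powers are $O(\eta^{-1/100})$. Write $\mathbb E_k$ for expectation given the history before batch $k$. Put $k_\pm=\lfloor N\pm\eta^{-6/5}\rfloor$, so that $0<k_-<k_+\le\eta^{-3}$.

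**Truncation.** We have $Z_k=M-W+\zeta_k$, where
$$
\zeta_k=(M-W)\Big(\frac1b\sum_i x_ix_i^\top-I\Big)+\frac1b\sum_i\xi_ix_i^\top .
$$
Call a batch *good* if both centered sample matrices here have norm at most $\log^2(1/\eta)$. A standard Gaussian $d\times b$ matrix has norm above $\sqrt d+\sqrt b+t$ with probability at most $e^{-t^2/2}$. Since $d\le C_0b$, both norms have bounded moments, and bad batches have probability smaller than any power of $\eta$.

We may therefore replace $\zeta_k$ by $\zeta_k\mathbf 1_{\rm good}$. While $W$ is bounded, this gives $Z_k=\tilde O(1)$ and $\mathbb E_kZ_k=M-W+O(\eta^{10})$.

**SGD as a matrix product.** Define
$$
X=\begin{pmatrix}W_1^\top\\W_2\end{pmatrix},\qquad \mathcal D(Z)=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$
Then $X_{k+1}=B_kX_k$ with $B_k=I+\eta\mathcal D(Z_k)$. Also,
$$
\mathcal D(W)=\tfrac12(XX^\top-JXX^\top J).\tag{3}
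$$

Use the orthonormal basis formed by $E_\pm=2^{-1/2}\binom{V}{\pm U}$ and a complement $E_\circ$. In this basis,
$$\mathcal D(M)=\operatorname{diag}(S,-S,\mathcal M_\circ),\qquad S=sI+\beta\mu,\qquad\|\mathcal M_\circ\|\le s'.$$
The matrix $J$ swaps $E_+$ and $E_-$, and acts on $E_\circ$ by an orthogonal matrix $J_\circ$. Block index 1 refers to $E_+$ and block index 2 to the rest. Put $\mathcal M_2=\operatorname{diag}(-S,\mathcal M_\circ)\preceq s'I$ and $\gamma=s-s'$.

**Triangular coordinates.** Starting from $K_0=0$, define
$$
\mathcal K_k=\begin{pmatrix}I&0\\K_k&I\end{pmatrix},\qquad H_k=\mathcal K_k^{-1}\mathcal D(Z_k)\mathcal K_k,
$$
$$
T_k=I+\eta H_{k,11},\qquad K_{k+1}=K_k+\eta H_{k,21}T_k^{-1}.
$$
These are well defined until the first time $\tau$ at which $\|X\|^2>4s$ or $\|K\|>\eta^{1/9}$. For $k<\tau$, direct multiplication gives
$$
\mathcal K_{k+1}^{-1}B_k\mathcal K_k=\begin{pmatrix}T_k&\eta H_{k,12}\\0&I+\eta H_{k,22}+\tilde O(\eta^2)\end{pmatrix}.\tag{4}
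$$
The coordinates $\binom{Y_k}{R_k}=\mathcal K_k^{-1}X_k$ evolve by these triangular matrices.

### 1. Averaging over short windows

Let $w=\lceil\eta^{-2/3}\rceil$ and $h=\eta w\asymp\eta^{1/3}$. We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, applied to the symmetric dilation). A sum of at most $w$ martingale differences of size $m\times m$, each of norm at most $B$, has norm above $t$ with probability at most $2m\,e^{-t^2/(8wB^2)}$.

Apply this to $(H_k-\mathbb E_kH_k)\mathbf 1_{k<\tau}$ and take a union bound over windows. Note that $\eta\sqrt w\asymp h^2$, and that $X$ and $K$ move by $\tilde O(h)$ within a window. With probability tending to one,
$$
\eta\sum_{k\le i<k'}H_i=\eta(k'-k)\bar H_k+\tilde O(h^2),\qquad \bar H_k:=\mathcal K_k^{-1}\mathcal D(M-W(k))\mathcal K_k,\tag{5}
$$
for all $k\le k'\le\min(k+w,\tau,k_+)$. We work on this event.

A product of at most $w$ factors $I+\eta F_i$, with $F_i=\tilde O(1)$, equals $I+\eta\sum_iF_i+\tilde O(h^2)$. Thus (5) also controls products over a window.

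### 2. The initial plateau

While $\|X_k\|\le\eta^5$, we have
$$\mathbb E_k\|X_{k+1}\|_F^2\le\rho^2(1+\tilde O(\eta^2))\|X_k\|_F^2.$$
Also $\epsilon^2\rho^{2k_-}\le\exp(-s\eta^{-1/5})$ and $\eta^2k_-=O(\eta^{-1/6})$. The maximal inequality for nonnegative supermartingales gives
$$
\mathbb P\Big(\max_{k\le k_-}\|X_k\|>\eta^5\Big)\le Cd\,\eta^{-10}\exp\big(-s\eta^{-1/5}+\tilde O(\eta^{-1/6})\big)\to0 .
$$
Outside this event, for $k\le\min(k_-,\tau)$,
$$
\bar H_k=\begin{pmatrix}S&0\\\mathcal M_2K_k-K_kS&\mathcal M_2\end{pmatrix}+O(\eta^{10}).\tag{6}
$$
By (5), $\|K_{k+w}\|\le(1-\gamma h)\|K_k\|+\tilde O(h^2)$. Hence $K_k=\tilde O(h)$ throughout this phase, and $\tau>k_-$.

Let $\Phi_k=T_{k-1}\cdots T_0$. Over a full window, the product of the matrices (4) is block triangular and equals $\operatorname{diag}(I+hS,I+h\mathcal M_2)+\tilde O(h^2)$. Therefore
$$
\|\Phi_k^{-1}\|\le2e^{-(s-\gamma/4)\eta k},\qquad \|R_k\|\le C\epsilon\,e^{(s'+\gamma/4)\eta k}.
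$$
In particular, $\|R_{k_-}\|\le e^{-c\ell}$ for some $c>0$.

During a window starting at $k$, the matrix $\Phi^{-1}Y$ changes only through the upper right block. The change is at most $\epsilon\,\tilde O(h^2)e^{-\gamma\eta k/2}$. Summing over windows gives $\Phi_{k_-}^{-1}Y_{k_-}=Y_0+\epsilon\,\tilde O(h)$.

Put $G_k=\rho^{-k}\Phi_k$. Since $\frac12Y_0Y_0^\top=\epsilon^2A_0$, we obtain
$$
A:=\tfrac12\rho^{-2(k_--N)}Y_{k_-}Y_{k_-}^\top=G_{k_-}A_0'G_{k_-}^\top,\qquad A_0'=A_0+\tilde O(h).\tag{7}
$$
On the exceptional events, set $A=I$.

### 3. The weights stay aligned during the transitions

Put $P_{k_-}=\frac12Y_{k_-}Y_{k_-}^\top$ and $P_{k+1}=T_kP_kT_k^\top$. For $k_-\le k\le\min(\tau,k_+)$, the contribution of $R_{k_-}$ to $X_k$ is at most $\exp(\tilde O(\eta^{-1/5})-c\ell)\le\eta^{10}$. Thus
$$
\tfrac12X_kX_k^\top=\binom I{K_k}P_k\binom I{K_k}^{\!\top}+O(\eta^{10}).\tag{8}
$$

Split $K$ into its $E_-$ block $K_-$ and its $E_\circ$ block $K_\circ$. Put $Q=K_-+K_-^\top+K_\circ^\top J_\circ K_\circ$. Substituting (8) into (3) gives
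$$
\bar H_{11}=sI-P(I+K^\top K)+K_-PQ+O(\eta)=sI-P+O(\eta^{2/9}),\tag{9}
$$
$$
\bar H_{21}=\begin{pmatrix}-2sK_-+(I-K_-^2)PQ\\(\mathcal M_\circ-sI)K_\circ+(J_\circ K_\circ-K_\circ K_-)PQ\end{pmatrix}+O(\eta).
$$
We now apply (5) to three quantities. A prime denotes the value one window later.

- **The learned modes.** We have $P'=P+2hP(sI-P)+O(h\eta^{2/9})$. The map $p\mapsto p+2hp(s-p)$ is increasing on the bounded range in use. Hence $\|P\|\le s+O(\eta^{2/9})$ throughout.
- **The block $K_\circ$.** We have $\|K_\circ'\|\le(1-\gamma h/2)\|K_\circ\|+\tilde O(h^2)$. Hence $K_\circ=\tilde O(h)$.
- **The block $K_-$.** Since $\|K\|^3\le\eta^{1/3}$, we have
$$K_-'=(1-2hs)K_-+hP(K_-+K_-^\top)+\tilde O(h^2).$$
The bound on $\|P\|$ then gives $\|K_-'\|\le\|K_-\|+\tilde O(h^2)$.

There are $O(\eta^{-1/5}/h)$ windows in this phase. So $\|K\|=\tilde O(\eta^{2/15})=o(\eta^{1/9})$ up to and including time $\min(\tau,k_+)$. By (8), also $\|X\|^2\le2s+o(1)$. Hence $\tau>k_+$, and
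$$W(k)=UP_kV^\top+O(\eta^{1/9}).\tag{10}$$

### 4. Solving for $P$

Put $\alpha=(\rho^2-1)/s$, and define $e_k$ by
$$T_k=(I+\eta e_k)\,\rho\,(I+\alpha P_k)^{-1/2}.$$
Then $e_k=H_{k,11}-(sI-P_k)+\tilde O(\eta)$. Let $\Psi_{k_-}=I$ and $\Psi_{k+1}=(I+\eta e_k)\Psi_k$. By (5) and (9), each window contributes a factor $I+O(h\eta^{2/9})$. Thus, uniformly in $k$,
$$\Psi_k=I+O(\eta^{2/9-1/5})=I+O(\eta^{1/45}).$$

Inverting $P_{k+1}=T_kP_kT_k^\top$ gives an exact linear recursion:
$$
\Psi_{k+1}^\top P_{k+1}^{-1}\Psi_{k+1}=\rho^{-2}\big(\Psi_k^\top P_k^{-1}\Psi_k+\alpha\Psi_k^\top\Psi_k\big).
$$
With $u=\rho^{-2(k-k_-)}$, summing the geometric series yields
$$
\Psi_k^\top P_k^{-1}\Psi_k=uP_{k_-}^{-1}+\frac{1-u}s\big(I+O(\eta^{1/45})\big).
$$
Since $P_{k_-}\preceq\eta^{10}I$, the right side lies between $(1\pm C\eta^{1/45})(uP_{k_-}^{-1}+s^{-1}I)$ in the positive semidefinite order. Moreover, $uP_{k_-}^{-1}=\rho^{-2(k-N)}A^{-1}$. Inverting and using (10) proves the formula for $k\ge k_-$. For $k<k_-$, both $W(k)$ and the logistic expression are $O(\eta^{10})$.

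The argument also applies with $\zeta_k=0$. If in addition $\mu=0$, then (6) gives $G_{k_-}=I+O(\eta^8)$. This proves the statement for GD. ∎

## Appendix B. Increments of the matrix product; proof of Proposition 3.2

Write $G_{k+1}=(I+\omega_k)G_k$. While $\|X_k\|\le\eta^5$ and $\|K_k\|\le\eta^{1/9}$, the definition of $T_k$ gives
$$
\omega_k=\eta\,\Xi_k\mathbf 1_{\rm good}+\tilde O(\eta^{10/9}),\qquad \mathbb E_k\omega_k=\eta\beta\mu+O(\eta^3).\tag{11}
$$
After either bound first fails, redefine $\omega_k=\eta\beta\mu+\eta\Xi_k\mathbf 1_{\rm good}$. This changes $G_{k_-}$ with probability $o(1)$ and makes (11) hold for every $k$.

We use the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1). It gives convergence in law when the jumps vanish, the predictable drift and covariance converge locally uniformly, and the limiting martingale problem is well posed.

In fixed dimensions, (1) and (11) verify the first two conditions, with time step $\eta\beta$. The third holds because the equation for $\mathsf G$ is linear. Since $\eta\beta k_-=\kappa(1+o(1))$, Proposition 3.2 follows from (7). ∎

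We record two further consequences of (11). Let $F$ be an orthonormal $j$-frame independent of the data. Let $\Pi_k$ project onto the span of $G_kF$, and put $v_k=\log\operatorname{vol}(G_kF)$. Split $\omega_k$ into blocks according to $\Pi_k$, and write $\phi(\Pi)=\operatorname{tr}(\mu\Pi)$.

**Volume.** Expanding the logarithm of the Gram determinant gives
$$
v_{k+1}-v_k=\operatorname{tr}\omega_{11}-\tfrac12\operatorname{tr}(\omega_{11}^2)+\tfrac12\|\omega_{21}\|_F^2+\tilde O(r\eta^3).
$$
By (1) and (11), in any dimension allowed by (A3),
$$
\mathbb E_k[v_{k+1}-v_k]=\eta\beta\Big[\phi(\Pi_k)+\frac\nu2j(r-2j-1)\Big]+o(r\eta^2),\qquad \operatorname{Var}_k(v_{k+1})=O(r^2\eta^2).\tag{12}
$$

**Subspace.** Now take fixed dimensions. The new subspace is the graph of $\omega_{21}(I+\omega_{11})^{-1}$ over the old one. By (1), these two blocks are uncorrelated to leading order. Graph coordinates agree to second order with normal coordinates on the Grassmannian, and $\nabla\phi=2\mu_{21}$ at their origin. Hence, for smooth $f$,
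$$
\mathbb E_k[f(\Pi_{k+1})-f(\Pi_k)]=\eta\beta\big(\mathcal L_jf(\Pi_k)+o(1)\big),\qquad \mathcal L_j=\frac\nu2\Delta+\frac12\nabla\phi\cdot\nabla .\tag{13}
$$
The error is uniform over bounded sets in $C^3$. The operator $\mathcal L_j$ is elliptic on a compact connected manifold and is reversible with respect to $\pi_j$. Thus $\pi_j$ is its unique invariant law.

## Appendix C. Minimum gap; proof of Proposition 4.1

**Lifting to frames.** Let $o_1,\dots,o_r$ be the columns of $O\in SO(r)$, and put $\mu_{pq}(O)=o_p^\top\mu\,o_q$. For $p<q$, let $\partial_{pq}$ be the vector field $\dot o_p=o_q$, $\dot o_q=-o_p$. These fields are divergence-free and orthonormal for a bi-invariant metric, whose Laplacian is $\Delta=\sum_{p<q}\partial_{pq}^2$.

Consider the generator $\frac\nu2\Delta+\mathsf v$, where $\mathsf v=\sum_{p<q}\mu_{pq}\partial_{pq}$. By ellipticity and compactness, it has a smooth positive invariant density $\varrho$.

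On functions of $\Pi=\sum_{p\le j}o_po_p^\top$, only the terms with $p\le j<q$ act, and the generator reduces to $\mathcal L_j$. This projector therefore has law $\pi_j$ under $\varrho$. It follows that $m_j-m_{j-1}=\int\mu_{jj}\varrho$, and so
$$
\lambda_j-\lambda_{j+1}=2\nu+\int(\mu_{jj}-\mu_{j+1,j+1})\,\varrho .\tag{14}
$$

**Averaging over a circle.** Put $\partial=\partial_{j,j+1}$ and $\mathsf v'=\mathsf v-\mu_{j,j+1}\partial$. The field $\mathsf v'$ is invariant under the circle of rotations generated by $\partial$. To see this, group the indices $j,j+1$ into one block. Then $\mathsf v'(O)=O(\Omega-\Omega^\top)$, where $\Omega$ is the strictly block-lower part of $O^\top\mu O$. Taking this part commutes with conjugation by rotations inside the block.

Let $\bar\varrho$ be the average of $\varrho$ over the circle. The stationary equation and its average are
$$
\frac\nu2\Delta\varrho=\operatorname{div}(\varrho\,\mathsf v')+\partial(\mu_{j,j+1}\varrho),\qquad \frac\nu2\Delta\bar\varrho=\operatorname{div}(\bar\varrho\,\mathsf v').\tag{15}
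$$

**Fisher information.** Write $\mathcal I(\varrho)=\int|\nabla\varrho|^2/\varrho$. Multiply the two equations by $\log\varrho$ and $\log\bar\varrho$ respectively, and integrate by parts. Since $\operatorname{div}\mathsf v'$ is invariant under the circle,
$$
\frac\nu2\mathcal I(\varrho)=-\int\varrho\operatorname{div}\mathsf v,\qquad \frac\nu2\mathcal I(\bar\varrho)=-\int\varrho\operatorname{div}\mathsf v'.
$$
Now $\operatorname{div}(\mathsf v-\mathsf v')=\partial\mu_{j,j+1}=\mu_{j+1,j+1}-\mu_{jj}$. The integral in (14) is therefore $\frac\nu2(\mathcal I(\varrho)-\mathcal I(\bar\varrho))$.

Invariance of $\bar\varrho$ also gives
$$\int\nabla\varrho\cdot\nabla\log\bar\varrho=\int\varrho\,|\nabla\log\bar\varrho|^2=\mathcal I(\bar\varrho).$$
Combining these identities,
$$
\boxed{\;\lambda_j-\lambda_{j+1}=2\nu+\frac\nu2\int\varrho\,\big|\nabla\log(\varrho/\bar\varrho)\big|^2\;\ge\;2\nu .\;}
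$$

**Equality.** If equality holds, then $\varrho=\bar\varrho$. Subtracting the equations (15) gives $\varrho\,\partial\mu_{j,j+1}=0$. Thus $o_j^\top\mu o_j=o_{j+1}^\top\mu o_{j+1}$ for every $O$, which forces $\mu$ to be scalar. Conversely, scalar $\mu$ makes the integral in (14) vanish. ∎

## Appendix D. Learning times; proofs of Propositions 4.2 and 5.1

### 1. From volumes to eigenvalues

Choose the frame $F$ of Appendix B uniformly at random. Put $G=G_{k_-}$, and let $F_*$ be its top $j$ right singular vectors. Then
$$
\|\wedge^jG\|\,|\det(F_*^\top F)|\le\operatorname{vol}(GF)\le\|\wedge^jG\| .
$$
Realize $F$ by orthonormalizing a Gaussian matrix. The chi-square factorization of Gaussian Gram determinants gives
$$
\mathbb E\log\det(F_*^\top F)^2=\sum_{i=1}^j\big(\mathbb E\log\chi_i^2-\mathbb E\log\chi^2_{r-j+i}\big)\ge\log j!-j\log r-Cj\ge-C'r .
$$
By (7) and (A2), each $a_i$ is within a constant factor of the $i$-th squared singular value of $G$. Hence
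$$
\frac12\sum_{i\le j}\log a_i=v_{k_-}+O_P(r).\tag{16}
$$

### 2. Proof of Proposition 4.2(i)

Let
$$\Lambda_j=\lambda_1+\dots+\lambda_j=m_j+\tfrac\nu2j(r-2j-1).$$
Since $\phi-m_j$ has mean zero under $\pi_j$, the equation $\mathcal L_jf=\phi-m_j$ has a smooth solution. For $j=r$, take $f=0$.

By (12) and (13), the increments of $v_k-f(\Pi_k)$ have conditional mean $\eta\beta(\Lambda_j+o(1))$ and conditional variance $O(\eta\beta)$. Therefore
$$v_{k_-}=\Lambda_j\kappa+o(\kappa)+O_P(\sqrt\kappa).$$
Taking differences in (16) yields
$$
\frac{\log a_j}{2\kappa}\to\lambda_j\quad\text{in probability}.\tag{17}
$$
Since $\kappa=O(\eta^{-1/6})$, formula (2) applies. Part (i) follows from $b\kappa/\log\rho\sim\ell/s^2$ and Proposition 4.1. ∎

### 3. Proof of Proposition 4.2(ii)

On the stated range of $k$, (17) shows that $\rho^{2(k-N)}a_i$ tends to infinity for $i\le j$ and to zero for $i>j$. Proposition 3.1 then gives the assertion about $W(k)$.

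Next we find the law of $\Pi_{k_-}$. Fix a smooth $f$ and $t_0>0$, and put $k'=k_--\lfloor t_0/(\eta\beta)\rfloor$. Apply (13) to the functions $e^{\eta\beta(k_--k)\mathcal L_j}f$ and telescope from $k'$ to $k_-$. This gives
$$\mathbb Ef(\Pi_{k_-})=\mathbb E\,(e^{t_0\mathcal L_j}f)(\Pi_{k'})+o(1).$$
As $t_0\to\infty$, the function $e^{t_0\mathcal L_j}f$ converges uniformly to $\int f\,d\pi_j$. Hence $\Pi_{k_-}$ converges in law to $\pi_j$.

It remains to compare $\Pi_{k_-}$ with $\Pi_j^A$. Put $\Gamma=G(A_0')^{1/2}$, so that $A=\Gamma\Gamma^\top$. The $j$-vector $\wedge^j(GF)$ is the image of a bounded vector under $\wedge^j\Gamma$, and its norm is $\exp((\Lambda_j+o_P(1))\kappa)$.

By (17) and Proposition 4.1, the second singular value of $\wedge^j\Gamma$ is at most $\exp((\Lambda_j-2\nu+o_P(1))\kappa)$. The direction of $\wedge^j(GF)$ therefore approaches the top left singular direction of $\wedge^j\Gamma$. This means that $\Pi_{k_-}-\Pi_j^A\to0$ in probability. ∎

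### 4. Proof of Proposition 5.1

Here $b\asymp r$, so $r\kappa\asymp\eta\ell\to\infty$. Summing (12) with $\mu=0$ and using (16), we obtain
$$
\frac12\sum_{i\le j}\log a_i=\frac\nu2j(r-2j-1)\kappa+o(r\eta\ell)+O_P\big(r\sqrt{\eta\ell}\big).
$$
Both errors are $o_P(r^2\kappa)$.

Divide by $r^2\kappa$ and interpolate linearly in $z=j/r$. The resulting concave functions converge pointwise in probability to $\frac\nu2z(1-2z)$. Their slopes therefore converge too:
$$
\frac{\log a_{\lceil zr\rceil}}{r\kappa}\to\nu(1-4z),\qquad 0<z<1 .
$$

At the chosen step, $|k-N|=O(\ell)$, so Proposition 3.1 applies. Moreover, $2(k-N)\log\rho=(4\nu t+o(1))r\kappa$. The logistic factor with index $\lceil zr\rceil$ thus tends to $s$ if $z<t+\frac14$, and to $0$ if $z>t+\frac14$. Averaging the squared residuals over the $r$ modes proves the formula. For GD, the same calculation with $A=A_0+o(1)$ gives the step at $t=0$. ∎
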